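# Recycling in Multi-User Distillation: Common Randomness and GHZ Rates of Symmetrised States and W-Type States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the local entropy of an $m$-party pure state is lost when Greenberger-Horne-Zeilinger (GHZ) states are distilled from it by local operations and classical communication (LOCC). We determine the loss up to a logarithmic factor for the symmetrised capacity $\overline C_{\rm GHZ}$. Here the copies are handed out in permuted orders, which makes no difference for permutation-invariant states. For every pure state of local dimension $d$,
$$\mu\ \le\ \sum_i S(A_i)-(m-1)\overline C_{\rm GHZ}\ \le\ 13\,\mu\log(1+dm/\mu),$$
where $\mu$ is the mean entropy across a random cut. Both bounds are attained up to constant factors, the upper one with $d=m$. In particular, every symmetric pure state has GHZ capacity $S(A_1)-O(d\log^2m/m)$. For permutation-invariant mixed states of fixed local dimension, we show that the distillable common randomness is the total correlation per party, up to $o(1)$ as $m\to\infty$. Finally, with no symmetry assumption, every W-type state yields at least half of its entropy bound. The three-qubit W state yields at least $0.688$ GHZ states per copy. Our protocols repeatedly recycle the state left behind by communication for omniscience.

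## I. Introduction and preliminaries

The rate $C_{\rm GHZ}(\psi)$ at which copies of a pure state $\psi^{A_1\ldots A_m}$ can be converted by LOCC into $|\Gamma_m\rangle=(|0\rangle^{\otimes m}+|1\rangle^{\otimes m})/\sqrt2$ obeys the entropy bound [2]
$$C_{\rm GHZ}(\psi)\le\min_{\emptyset\ne I\subsetneq[m]}S(A_I).\tag{1}$$
For two parties this is an equality. For many parties, the rate guaranteed by entanglement combing [3] is at most $S(A_i)/(m-1)$, where $i$ is the distinguished party.

Better rates come from measurements. Smolin, Verstraete and Winter [4] let one party measure and the others decode. Vrana and Christandl [5] attain the Csiszár-Narayan key rate [6] of the outcomes of local basis measurements. Salek and Winter [1], [7] unify the two through communication for omniscience with quantum side information, which also gives rates for common randomness (CR). These bounds depend on a choice of measurements, and they do not say when a good choice exists.

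On the converse side, Sun [8], Shekhar and Elkouss [9], and Ishihara, Roga and Takeoka [10] recently went beyond (1). They determined the capacity of networks of bipartite pure states, and in [8] that of networks of GHZ states.

Salek and Winter remark that their protocol leaves some entanglement behind, which could be distilled again [1, Remark 14]. *If this is repeated until nothing remains, how much of the local entropy has become GHZ states, and which property of the state governs the loss?*

We answer this for the symmetrised capacity. Up to a logarithmic factor, the loss is the entropy across a random cut (Theorem 8). For fixed local dimension, the rate thus approaches the mean local entropy if and only if the random-cut entropy is $o(m)$. This determines the ordinary GHZ capacity of all symmetric states of fixed local dimension up to a vanishing error. For W-type states the local entropies can themselves vanish, so we treat them separately and obtain their capacity within a factor of two (Theorem 10).

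A single round of our protocol is essentially that of [4], [1]. Fortescue and Lo [11] used weak measurements on W states, and Wilde [12] used them for two-round bipartite CR distillation. Tracking an entropy while parties are measured one by one is familiar from [13], [14]. The new step here is to charge the impurity of each measured system to the random-cut entropy, using a quantitative form of the no-masking theorem [15].

Section II sets up recycling and applies it to CR. Section III treats GHZ distillation, and Section IV gives three examples.

**Notation.** Logarithms are binary, and $h$ is the binary entropy. There are $m\ge2$ parties, each of dimension $d\ge2$, and $A_{-i}=A_{[m]\setminus i}$. As in [1], $D_{\rm CR}(\rho)$ is the optimal rate of uniform bits known to all parties, minus the rate of all broadcasts. For both capacities, any finite number of rounds is allowed and the error must vanish as the number of copies grows. We put
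$$T(\rho)=\sum_iS(A_i)-S(A_{[m]}),\qquad \mu(\rho)=\tfrac12\,\mathbb E_J\,I(A_J:A_{[m]\setminus J}),$$
where $J$ is a uniformly random subset of $[m]$. For a pure state, $T=\sum_iS(A_i)$ and $\mu=\mathbb E_JS(A_J)$.

A *measurement* has finitely many outcomes $x$, each with one Kraus operator $E_x$. We write $p_x$ for the probability of $x$ and $\rho_x$ for the resulting $m$-party state. A measurement is *complete* if all $E_x$ have rank one.

## II. Common randomness distillation and recycling

Fix a doubly transitive group $G$ of permutations of $[m]$, for instance the full symmetric group. Our results hold for each such choice.

**Definition 1 (Symmetrised capacities).** Let $\rho^\pi$ be the state $\rho$ with subsystem $i$ handed to party $\pi(i)$, and let $\rho_G=\bigotimes_{\pi\in G}\rho^\pi$. Define
$$\overline D_{\rm CR}(\rho)=\frac{D_{\rm CR}(\rho_G)}{|G|},\qquad \overline C_{\rm GHZ}(\psi)=\frac{C_{\rm GHZ}(\psi_G)}{|G|}.$$

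These equal the ordinary capacities whenever all $\rho^\pi$, $\pi\in G$, are equivalent to $\rho$ under local unitaries.

**Definition 2 (Strategy and gain).** A strategy is a finite sequence of measurements on one copy of $\rho$. In round $t$, party $i_t$ performs a measurement that may depend on the earlier outcomes $X_{<t}$, and obtains $X_t$. The gain of the strategy is
$$\gamma=\sum_t\sum_{j\ne i_t}I(X_t:A_j|X_{<t}),$$
with each term evaluated immediately after round $t$.

The next lemma is the case of one measuring party in [1, Thm. 13 and Remark 14]; see also [4]. We include a proof because we need the leftover state for both tasks.

**Lemma 3 (One round).** *Fix a measurement of party $i$, and let $\chi=\min_{j\ne i}I(X:A_j)$. From copies of $\rho$, the parties can asymptotically obtain CR at net rate $\chi$ together with each state $\rho_x$ at rate $p_x$, all in tensor product. If $\rho$ is pure, they can obtain GHZ states at rate $\chi$ in place of the CR.*

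*Proof.* Let $\psi$ purify $\rho$, with a trivial reference system if $\rho$ is pure. Party $i$ applies $\sum_xE_x\otimes|x\rangle$ to each of $n$ copies, then measures and announces the type of $x^n$. The state becomes the uniform superposition of $|x^n\rangle|\psi_{x^n}\rangle$ over a type class $\mathcal T$. With probability tending to one, the type is arbitrarily close to $p$. Otherwise the parties abort.

Fix a small $\delta>0$ and let $K=2^{\lfloor n(\chi-\delta)\rfloor}$, or $K=1$ if $\chi=0$. Partition $\mathcal T$ at random into bins of size $K$ and a remainder smaller than $K$. If $\chi>0$, then $K/|\mathcal T|\to0$ because $\chi\le H(X)$, so the remainder is negligible.

We use the Holevo-Schumacher-Westmoreland theorem in its constant-composition form [16]. It says that $K$ independent uniform elements of $\mathcal T$ form a code for the channel $x\mapsto\rho_x^{A_j}$ with vanishing expected error. A bin is sampled without replacement, but it can be coupled to such a code so that an expected fraction of at most $K/|\mathcal T|$ of the codewords differ. We can therefore fix a partition for which the decoding errors of all parties $j\ne i$, averaged over the bins, vanish.

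Party $i$ measures and announces the bin $\{x^n(1),\ldots,x^n(K)\}$, and relabels $x^n(k)$ as $k$. Each other party applies its decoder $(\Lambda^j_k)_k$, of average error $\varepsilon_j$, as the isometry $\sum_k\sqrt{\Lambda^j_k}\otimes|k\rangle$. We have
$$\bigotimes_{j\ne i}\sqrt{\Lambda_k^j}\ \ge\ \mathbb 1-\sum_{j\ne i}(\mathbb 1-\Lambda^j_k).$$
Hence the resulting vector has overlap at least $1-\sum_j\varepsilon_j$ with
$$\frac1{\sqrt K}\sum_k|k\rangle^{\otimes m}|\psi_{x^n(k)}\rangle .$$
Controlled on $k$, every party now permutes its $n$ subsystems so as to sort $x^n(k)$. For pure $\rho$ this leaves $\log K$ GHZ states in tensor product with the sorted states $\psi_x$. The parties keep $\lfloor n(p_x-\delta)\rfloor$ copies of each.

For CR, the parties also measure $k$. They then all know $x^n$, and the retained copies of the $\rho_x$ are independent of it. A fixed function of $x^n$ gives $n(H(X)-\delta)$ almost uniform bits. The broadcasts took at most $n(H(X)-\chi+2\delta)+o(n)$ bits. Letting $\delta\to0$ proves the claim. ∎

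In particular, for pure states,
$$C_{\rm GHZ}(\psi)\ge\min_{j\ne i}I(X:A_j)+\sum_xp_xC_{\rm GHZ}(\psi_x).\tag{2}$$
Symmetrisation replaces the minimum by an average.

**Lemma 4 (Recycling).** *If a strategy has gain $\gamma$ on $\rho$, then $\overline D_{\rm CR}(\rho)\ge\gamma/(m-1)$. If $\rho$ is pure, then also $\overline C_{\rm GHZ}(\rho)\ge\gamma/(m-1)$.*

*Proof.* Suppose that the first measurement is on $A_i$, and put $\chi_j=I(X:A_j)$. For each party $a$, apply Lemma 3 to $\bigotimes_{\pi\in G:\,\pi(i)=a}\rho^\pi$, with party $a$ measuring every factor.

For $j\ne i$ and $b\ne a$, exactly $|G|/(m(m-1))$ elements of $G$ map $(i,j)$ to $(a,b)$. So every party $b\ne a$ has the same Holevo information,
$$\frac{|G|}{m(m-1)}\sum_{j\ne i}\chi_j .$$
The leftovers of the $m$ applications together contain each $\rho_x^\pi$ at rate $p_x$. Thus either symmetrised capacity $\overline C$ satisfies
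$$\overline C(\rho)\ge\frac1{m-1}\sum_{j\ne i}\chi_j+\sum_xp_x\overline C(\rho_x).$$
Induction on the number of rounds finishes the proof. ∎

A complete measurement by party $i$ leaves $A_i$ in a pure state. Expanding the entropies then gives
$$T(\rho)-\sum_xp_xT(\rho_x)-\sum_{j\ne i}I(X:A_j)=I(A_i:A_{-i})-I(X:A_{-i}).\tag{3}$$
We call (3) the *loss* of the round. If all $m$ parties measure completely in turn, the final state has $T=0$, so $T(\rho)-\gamma$ is the sum of the expected losses. Sums of this kind are known as sequential multipartite discord [17].

**Theorem 5.** *For every state $\rho$, with $\theta=d\sqrt{2\mu(\rho)/m}$,*
$$0\le T(\rho)-(m-1)\overline D_{\rm CR}(\rho)\le2\mu(\rho)+m\,\theta\log\!\big(ed^2(1+1/\theta)\big).$$
*In particular, for fixed $d$ and uniformly over permutation-invariant states,*
$$D_{\rm CR}(\rho)=\frac{T(\rho)}{m-1}-O\big(m^{-1/2}\log^{3/2}m\big).$$

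*Proof.* The left inequality is the standard total-correlation converse, cf. [6]. Local operations do not increase $T$, and a broadcast of $b$ bits increases it by at most $(m-1)b$. By Fano's inequality, $k$ almost uniform, almost common bits have $T\ge(m-1)k-o(k)$. Finally, $T(\rho_G)=|G|\,T(\rho)$.

For the right inequality, let the parties measure in turn with a finite rank-one POVM $(w_x\phi_x)_x$, where the $\phi_x$ are pure states and
$$\sum_xw_x\phi_x\operatorname{Tr}(\phi_xY)=\frac{Y+(\operatorname{Tr}Y)\mathbb 1}{d+1}\quad\text{for all }Y.$$
Such a POVM is obtained from the unitarily invariant one by Carathéodory's theorem.

Consider the round of party $i$, conditioned on the earlier outcomes. Write $A=A_i$, and split the other parties uniformly at random into systems $B$ and $C$. The expected decrease of $2\mu$ in this round is
$$\begin{aligned}\beta&=\mathbb E\big[I(AB:C)-I(B:C|X)\big]\\&=\mathbb E\big[I(AB:C)-I(XB:C)\big]+\mathbb E\,I(X:C).\end{aligned}$$
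Both terms in the last line are nonnegative, and $\mathbb E\,I(X:C)=\mathbb E\,I(X:B)$. By the chain rule, the loss (3) equals
$$\big[I(A:B)-I(X:B)\big]+\big[I(AB:C)-I(XB:C)\big]$$
for every split. It is therefore at most $\mathbb E\,I(A:B)+\beta$.

The operator $Y=\rho^{AB}-\rho^A\otimes\rho^B$ has $\operatorname{Tr}_AY=0$. Measuring $A$ and preparing $\phi_x$ thus maps it to $Y/(d+1)$. Contractivity of the trace norm and Pinsker's inequality give
$$\tfrac12\|Y\|_1\le(d+1)\sqrt{\tfrac{\ln2}{2}I(X:B)}\le d\sqrt{I(X:B)}.$$
By [18], the values of $S(A|B)$ on two states at trace distance $t$ differ by at most
$$2t\log d+(1+t)h\big(\tfrac t{1+t}\big)\le q(t):=t\log\!\big(ed^2(1+1/t)\big).$$
The function $q$ is increasing and concave, and we obtain $I(A:B)\le q\big(d\sqrt{I(X:B)}\big)$.

Over the $m$ rounds, the expectations of $\beta$ sum to $2\mu(\rho)$, so those of $I(X:B)$ sum to at most $2\mu(\rho)$. Jensen's inequality gives $T(\rho)-\gamma\le2\mu(\rho)+m\,q(\theta)$, and Lemma 4 applies.

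A permutation-invariant $\rho$ has a purification in the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes m}$, namely the vectorisation of $\sqrt\rho$. Its Schmidt rank across every cut is at most $(m+1)^{d^2-1}$. Hence $\mu(\rho)\le(d^2-1)\log(m+1)$, which gives the last claim. ∎

For a fixed finite mixture $\rho=\sum_uq_u\sigma_u^{\otimes m}$, the theorem shows that $D_{\rm CR}$ converges to the Holevo information of the ensemble $(q_u,\sigma_u)$.

## III. GHZ distillation from pure states

For a pure state, the loss (3) equals $S(A_i)$. A party loses exactly the entropy it still has when its turn comes. To bound this, we need a measurement that reduces $\mu$ in proportion to the impurity of the measured system, even when that impurity is small.

**Lemma 6.** *Let $\sigma^A$ have largest eigenvalue $1-\epsilon$. There is a complete measurement on $A$, depending only on $\sigma$, such that every purification $\varphi^{ABC}$ of $\sigma$ satisfies*
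$$I(X:B)+I(X:C)\ge\frac{\min\{1,2\epsilon\}}{9\ln2}.$$

*Proof.* Suppose first that $\sigma$ is maximally mixed on a qubit. Measure one of the three Pauli observables, chosen uniformly, and include the choice in $X$. The conditional states of $BC$ are the eigenvectors $|\pm_a\rangle$ of Pauli operators $Z_1,Z_2,Z_3$ on the two-dimensional support of $\varphi^{BC}$.

Let $t_a^B=\frac12\|\operatorname{Tr}_CZ_a\|_1$ be the trace distance between the $B$-marginals of $|+_a\rangle$ and $|-_a\rangle$. Define $t_a^C$ likewise. By Uhlmann's theorem, $\|\operatorname{Tr}_C|+_a\rangle\langle-_a|\|_1$ is the root fidelity of the two $C$-marginals, so it is at least $1-t_a^C$.

For $\{a,b,c\}=\{1,2,3\}$, the operator $|+_a\rangle\langle-_a|$ equals $(Z_b\pm iZ_c)/2$ up to a phase. The triangle inequality gives
$$t_b^B+t_c^B+t_a^C\ge1.$$
Sum this over $a$ and over the exchange of $B$ and $C$. The six distances then add up to at least $2$, so their squares add up to at least $2/3$. By Pinsker's inequality, two equiprobable states at trace distance $t$ have Holevo information at least $t^2/(2\ln2)$. Therefore
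$$I(X:B)+I(X:C)\ge\frac13\cdot\frac23\cdot\frac1{2\ln2}=\frac1{9\ln2}.$$

For general $\sigma$, let $\ell=\min\{1,2\epsilon\}$ and let $|1\rangle$ be a top eigenvector. Then $\sigma=(1-\ell)|1\rangle\langle1|+\ell\sigma'$, where $\sigma'$ is a state with all eigenvalues at most $\frac12$. The extreme points of the set of such spectra have exactly two entries equal to $\frac12$. Thus $\sigma=\sum_yw_y\tau_y$, where each $\tau_y$ is either pure or maximally mixed on a qubit, and the latter have total weight $\ell$.

On the support of $\sigma$, first measure with Kraus operators $\sqrt{w_y\tau_y}\,\sigma^{-1/2}$. Outcome $y$ has probability $w_y$ and leaves a purification of $\tau_y$. If $\tau_y$ is mixed, continue with the random Pauli measurement. On the kernel of $\sigma$, use any basis. The combined measurement is complete, and the chain rule gives the claim. ∎

The converse we need is an elementary monotonicity argument in the style of [2]. Bounds with the same normalisation appear in [8]–[10].

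**Lemma 7.** *For every pure state and every $\emptyset\ne I\subsetneq[m]$,*
$$(m-1)C_{\rm GHZ}(\psi)\le M(\psi):=\sum_iS(A_i)-S(A_I).$$

*Proof.* Let party $i$ measure. By purity we may replace $I$ by its complement, so assume $i\notin I$. The expected decrease of $M$ is
$$\sum_{j\ne i}I(X:A_j)+I(X:A_{-i})-I(X:A_I)\ge0.$$
Moreover, $M$ is additive and $M(\Gamma_m)=m-1$.

Take a protocol that converts $\psi^{\otimes n}$ into $k$ GHZ states with error $\varepsilon$. Refine it by announcing all Kraus indices and measuring all discarded systems. Its branches end in pure states whose mean trace distance from the target is at most $\sqrt\varepsilon$. Continuity of the entropy yields
$$nM(\psi)\ge(m-1)k-(m+1)(\sqrt\varepsilon\,mk+1),$$
and the claim follows. ∎

**Theorem 8.** *Let $\psi$ be a pure state of $m$ parties of dimension $d$, and put $\mu=\mu(\psi)$. The loss $\Delta(\psi)=\sum_iS(A_i)-(m-1)\overline C_{\rm GHZ}(\psi)$ satisfies*
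$$\mu\le\Delta(\psi)\le13\,\mu\log\Big(1+\frac{dm}{\mu}\Big).$$

*Proof.* We have $\mu(\psi_G)=|G|\mu$, so some cut of $\psi_G$ has entropy at least $|G|\mu$. Lemma 7, applied to $\psi_G$, gives the lower bound.

For the upper bound, let parties $1,\ldots,m$ measure in turn. Party $i$ uses the measurement of Lemma 6 for its marginal conditioned on $X_{<i}$. Let $1-\epsilon_i$ be the largest eigenvalue of that marginal; it is a function of $X_{<i}$.

Condition on $X_{<i}$, and split $[m]\setminus i$ uniformly at random into $J$ and $J'$. The current state is pure, so $S(A_iA_J)=S(A_{J'})$, and its value of $\mu$ is $\mathbb E_JS(A_J)$. The same holds after the measurement. The expected decrease of $\mu$ in this round is therefore
$$\mathbb E_JI(X_i:A_J)=\tfrac12\mathbb E_J\big[I(X_i:A_J)+I(X_i:A_{J'})\big]\ge\frac{\epsilon_i}{18\ln2}.$$
Here we used that the measurement in Lemma 6 does not depend on the split. Since the random-cut entropy is never negative, summing over the rounds gives
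$$\sum_{i=1}^m\mathbb E\,\epsilon_i\le(18\ln2)\,\mu\le13\mu.\tag{4}$$

A $d$-dimensional state with largest eigenvalue $1-\epsilon$ has entropy at most
$$h(\epsilon)+\epsilon\log(d-1)\le f(\epsilon):=\epsilon\log(1+ed/\epsilon).$$
The function $f$ is increasing and concave on $[0,\infty)$. By (3), (4) and Jensen's inequality,
$$\sum_iS(A_i)-\gamma=\sum_iS(A_i|X_{<i})\le m\,f(13\mu/m)\le13\mu\log(1+dm/\mu).$$
Lemma 4 completes the proof. ∎

**Corollary 9.**

*(i) For fixed $d$ and any sequence of $m$-party pure states, $\frac1m\sum_iS(A_i)-\overline C_{\rm GHZ}\to0$ as $m\to\infty$ if and only if $\mu=o(m)$.*

*(ii) For $m\ge3$, every pure state in the symmetric subspace of $(\mathbb C^d)^{\otimes m}$ satisfies*
$$S(A_1)-\frac{13(d-1)\log^2(m+1)}{m-1}\le C_{\rm GHZ}(\psi)\le S(A_1).$$

*Proof.* The difference in (i) equals $\big(\Delta-\frac1m\sum_iS(A_i)\big)/(m-1)$. By Theorem 8, $\Delta=o(m)$ exactly when $\mu=o(m)$.

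In (ii), $\overline C_{\rm GHZ}=C_{\rm GHZ}$, and counting dimensions gives $\mu\le(d-1)\log(m+1)$. The upper bound in Theorem 8 increases with $\mu$, and $(d-1)\log(m+1)\ge d$. Hence $\Delta\le13(d-1)\log^2(m+1)$. The right inequality is (1). ∎

The condition in (i) holds, for example, for every superposition of $2^{o(m)}$ product states.

The additive error in (ii) exceeds the local entropy of the W state. For such states we recycle in many weak steps.

**Theorem 10.** *Consider the $m$-qubit W-type state*
$$|w\rangle=\sqrt{1-p}\,|0\ldots0\rangle+\sum_{i=1}^m\sqrt{x_i}\,|0\ldots1_i\ldots0\rangle,$$
*where all $x_i>0$ and $p=\sum_ix_i\le1$. With $x_*=\min_ix_i$,*
$$\frac{p}{2(p-x_*)}\min_jS(A_j)\le C_{\rm GHZ}(w)\le\min_jS(A_j).$$

*Proof.* The upper bound follows from (1). Put $y_j=p-x_j$ and $y_*=p-x_*$. The marginal of party $j$ has determinant $x_jy_j$, so
$$S(A_j)=s(x_jy_j),\qquad s(D):=h\Big(\frac{1-\sqrt{1-4D}}2\Big).$$
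The function $s$ is increasing, and it is continuously differentiable on $(0,\frac14]$. Substituting $D=1/(4\cosh^2z)$ gives $Ds'(D)=z/(\ln2\,\sinh2z)$. Hence $Ds'(D)$ is also increasing in $D$.

A party can lower its own weight without changing the others [19]. For $0<c<1$, let party $i$ measure with
$$E_\pm=\frac1{\sqrt2}\begin{pmatrix}1&\pm\mathrm i\sqrt{1-c}\\0&\sqrt c\end{pmatrix}.$$
Both outcomes have probability $\frac12$. They replace $x_i$ by $cx_i$, and the amplitude of $|0\ldots0\rangle$ by $\sqrt{1-p}\pm\mathrm i\sqrt{(1-c)x_i}$. Up to a global phase, local phase gates make that amplitude positive again. For $j\ne i$ we thus have
$$I(X:A_j)=s(x_jy_j)-s\big(x_j(y_j-(1-c)x_i)\big).\tag{5}$$

Fix $\eta\in(0,1)$. We lower the weights along the ray $(ux_1,\ldots,ux_m)$ from $u=1$ to $u=\eta$, in sweeps of length $\delta$. In each sweep the parties take turns, and party $i$ passes from $ux_i$ to $(u-\delta)x_i$. By (2) and (5), this turn contributes a GHZ rate of at least
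$$x_i\delta\,\big(\min_jg_j(u)-o(1)\big),\qquad g_j(u):=ux_j\,s'(u^2x_jy_j).$$
The term $o(1)$ vanishes as $\delta\to0$, uniformly for $u\in[\eta,1]$.

Now $g_j(u)=Ds'(D)/(uy_j)$ with $D=u^2x_jy_j$. A party of weight $x_*$ has the largest $y_j$. It also has the smallest $x_jy_j$, because every other party satisfies
$$x_jy_j-x_*y_*=(x_j-x_*)(p-x_j-x_*)\ge0.$$
So this party minimises $S(A_j)$, and it minimises $g_j(u)$ for every $u$. Summing over all turns and letting $\delta\to0$ gives
$$C_{\rm GHZ}(w)\ge p\int_\eta^1ux_*\,s'(u^2x_*y_*)\,du=\frac p{2y_*}\big[s(x_*y_*)-s(\eta^2x_*y_*)\big].$$
Letting $\eta\to0$ proves the theorem. ∎

## IV. Conclusion

For the symmetrised capacity, recycling converts all of the local entropy into GHZ states, apart from a loss that the random-cut entropy determines up to a logarithmic factor. The lower estimate of the loss is asymptotically attained by $\Gamma_m$, which has $\Delta=1$ and $\mu=1-2^{1-m}$. The first two examples below compare our rates with earlier ones. The third attains the upper estimate up to a constant factor.

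**Example 11.** The Dicke state is the uniform superposition of all $m$-bit strings of weight $pm$, with $0<p<1$ fixed. Combing gives a rate $O(1/m)$. The rate of [5] in the computational basis is at most
$$\frac{mh(p)-\log\binom m{pm}}{m-1}=O\Big(\frac{\log m}m\Big).$$
The Schmidt coefficients across each cut are hypergeometric probabilities, so $\mu=\frac12\log m+O(1)$. Theorem 8 gives
$$h(p)-O\Big(\frac{\log^2m}m\Big)\le C_{\rm GHZ}\le h(p)-\Omega\Big(\frac{\log m}m\Big).$$
At half filling, the yield therefore tends to one GHZ state per copy.

**Example 12.** The state $W_m$ has $x_i=1/m$ for all $i$, and Theorem 10 reads
$$\frac m{2(m-1)}\,h(1/m)\le C_{\rm GHZ}(W_m)\le h(1/m).$$
The capacity is thus $\Theta(\log m/m)$. The computational-basis rate of [5] is $\log\frac m{m-1}=\Theta(1/m)$.

For $m=3$ we obtain $\frac34h(\frac13)\approx0.6887$. The rate evaluated in [1] is $\log3-1\approx0.585$. The best earlier value known to us is about $0.643$, from the protocol of [4] with a decomposition that attains the entanglement of formation.

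**Example 13.** Let $\alpha_m$ be the totally antisymmetric (determinant) state of $m$ parties with $d=m$. It has $\overline C_{\rm GHZ}=C_{\rm GHZ}$ and $S(A_J)=\log\binom m{|J|}$. Hence $\mu\le m$, and the upper bound of Theorem 8 is at most $13m\log(1+m)$.

Project the parties of $\alpha_m^{\otimes n}$ onto unit vectors, one after another. When $k$ parties remain, their state lies in $(\wedge^k\mathbb C^m)^{\otimes n}$. By Lemma 14 in the Appendix, the next projection succeeds with probability at most $(e/k)^{n/2}$. So the squared overlap of $\alpha_m^{\otimes n}$ with any product unit vector is at most $\kappa^n$, where $\kappa=\sqrt{e^m/m!}$.

Shekhar and Elkouss [9, Thm. 2.1] prove that, for pure $\psi$ and any product states $\omega_n$,
$$(m-1)C_{\rm GHZ}(\psi)\le\limsup_n\tfrac1nD_{\rm SEP}(\psi^{\otimes n}\|\omega_n).$$
Here $D_{\rm SEP}$ is the largest relative entropy between the outcome distributions of a fully separable POVM. For $\psi=\alpha_m$ and maximally mixed $\omega_n$, every outcome has likelihood ratio at most $(\kappa m^m)^n$. Therefore
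$$\Delta(\alpha_m)\ge-\log\kappa\ge\frac m2\log\frac m{e^2}.$$
In particular, no bound $\Delta=O(\mu)$ holds uniformly in $m$ and $d$.

We do not know whether the logarithm is needed when $d$ is fixed. The leading constant for $W_m$, which lies between $\frac12$ and $1$, is also open. Symmetrisation cannot simply be dropped from Theorem 8: two GHZ states on disjoint halves of the parties have $\mu\le2$ and capacity zero. It would be interesting to find a connectivity condition that can replace it.

## Appendix: Purity in tensor powers of antisymmetric spaces

For $k=2$, a sharper estimate of the following kind is due to Christandl, Schuch and Winter [20].

**Lemma 14.** *Regard a unit vector $\varphi\in(\wedge^k\mathbb C^d)^{\otimes n}$ as a state of $k$ parties with $n$ qudits each. The marginal $\sigma$ of one party satisfies $\operatorname{Tr}\sigma^2\le(e/k)^n$.*

*Proof.* We may assume $k\ge2$. Let $V=\wedge^k\mathbb C^d\otimes\wedge^k\mathbb C^d$. Let $F_l$ be the compression to $V$ of the operator that exchanges the first $l$ qudits of the two factors.

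Attach a qubit to each of the $2k$ qudits, and put $|b\rangle=|0\rangle^{\otimes k}|1\rangle^{\otimes k}$. Let $P$ be the antisymmetriser on $(\mathbb C^d\otimes\mathbb C^2)^{\otimes2k}$, and let $R=\begin{pmatrix}c&-s\\s&c\end{pmatrix}$ be a real qubit rotation.

Exactly $k!^2\binom kl^2$ permutations $\pi$ move $l$ positions from the first block to the second. For each of them, $\operatorname{sgn}(\pi)\pi$ compresses to $(-1)^lF_l$ on $V$, and
$$\langle b|\pi R^{\otimes2k}|b\rangle=(-1)^lc^{2(k-l)}s^{2l}.$$
The map $U:v\mapsto\binom{2k}k^{1/2}P(v\otimes b)$ on $V$ therefore satisfies
$$Q:=U^\dagger R^{\otimes2k}U=\sum_{l=0}^k\binom kl^2c^{2(k-l)}s^{2l}F_l .$$
The case $s=0$ shows that $U$ is an isometry. Hence $\|Q\|\le1$ for every rotation.

Expand $\langle\varphi\otimes\varphi|Q^{\otimes n}|\varphi\otimes\varphi\rangle\le1$. The expectation of each $F_{l_1}\otimes\cdots\otimes F_{l_n}$ is the purity of a marginal of $\varphi$, so all terms are nonnegative. Keeping only $l_1=\cdots=l_n=1$ gives
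$$(k^2c^{2k-2}s^2)^n\operatorname{Tr}\sigma^2\le1.$$
Choose $s^2=1/k$ and use $(1-1/k)^{k-1}\ge1/e$. ∎
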